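# Minimax Regret and Cumulative Constraint Violation for Distributed Bandit Convex Optimization with Subquadratic Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Primal–dual algorithms for distributed bandit convex optimization store only a few vectors. Their best guarantees rest on two hypotheses: a second function evaluation per iteration and Slater's condition. This paper shows that no algorithm with subquadratic memory can dispense with either one. Let $p$ be the dimension and $T\ge p^2$ the number of iterations, and suppose that the network stores between order $p\log T$ and order $p^2/\log^5T$ bits. With two-point feedback, convex losses and network regret $R$, the minimax network cumulative constraint violation is $\Theta(\sqrt{pT\log(T/R)})$ without Slater's condition, and $\Theta(pT/(\varsigma R))$ with a Slater margin $\varsigma\ge\sqrt{pT}/R$. For strongly convex losses, the two rates are $\Theta(\sqrt{pT})$ and $\Theta(p\log(T)/\varsigma)$. With one-point feedback, the minimax regret is $\Theta(\sqrt p\,T^{3/4})$, even for a single agent without constraints. Hence the gradient method of Flaxman, Kalai and McMahan is optimal in this memory range, and $\mathrm{poly}(p)\sqrt T$ regret requires nearly quadratic memory. The lower bounds hold for randomized algorithms with unlimited computation and communication. Finally, $\mathcal O(p^2\log T)$ bits suffice for $\mathcal O(p^4\log^2T)$ violation without Slater's condition, so the memory threshold for two-point feedback is sharp up to logarithmic factors.

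## I. INTRODUCTION

In bandit convex optimization, a learner faces an unknown sequence of convex losses $f_1,\dots,f_T$ on a convex set $\mathbb X\subseteq\mathbb R^p$. It picks $x_t$, pays $f_t(x_t)$, and learns only one or two values of $f_t$. It is judged by the regret
$$\sum_{t=1}^Tf_t(x_t)-\min_{x\in\mathbb X}\sum_{t=1}^Tf_t(x).$$

With one value per iteration, descent along a randomized gradient estimate has regret $\mathcal O(\sqrt p\,T^{3/4})$ [1], and $\tilde{\mathcal O}((pT)^{2/3})$ for strongly convex losses [2]. The optimal exponent of $T$ is $1/2$ [3], and $\tilde{\mathcal O}(p^{3/2}\sqrt T)$ regret is now known [4]. However, these algorithms maintain a $p\times p$ matrix or a larger object. The authors of [5] prove lower bounds for methods that use a gradient estimator as a black box, which leaves other lightweight methods unrestricted. With a second value per iteration, gradient descent attains $\mathcal O(\sqrt{pT})$ regret [2], [6], [7].

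When each iteration also brings a constraint $g_t(x)\le0$, a strict measure of infeasibility is the cumulative constraint violation $\sum_t\|[g_t(x_t)]_+\|$ of [8]. Its network version is studied in [9]–[12]. Building on [10], the authors of [11] show that Slater's condition improves their guarantees under two-point feedback. For convex losses and regret $\mathcal O(T^{\max\{c,1-c\}})$, their violation bound drops from $\mathcal O(T^{1-c/2})$ to $\mathcal O(T^{1-c})$. For strongly convex losses and regret $\mathcal O(\log T)$, it drops from $\mathcal O(\sqrt{T\log T})$ to $\mathcal O(\log T)$.

Results with full information cast doubt on whether Slater's condition is needed at all. Without it, the authors of [13] obtain $\mathcal O(\sqrt T\log T)$ violation at $\mathcal O(\sqrt T)$ regret. Projecting onto all past constraints gives $\mathcal O(\log T)$ violation for strongly convex losses in fixed dimension [14], and $\mathcal O(T^{1/3})$ violation for convex losses in the plane [15]. The polynomial lower bounds in this literature require $p\ge T$ [13], an interval regret guarantee [14], or one particular algorithm [16].

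The guarantees of [3], [4], [14], [15] all come from algorithms that remember much more than that of [11]. We ask whether this is unavoidable. Memory lower bounds for offline optimization were requested in [17] and developed in [18]–[21]. The closest result is [19], which concerns feasibility with a separation oracle. It matches the exponent of gradient descent only at nearly linear memory, and for randomized algorithms it becomes vacuous at $p^{5/4}$ bits. Quadratic thresholds are known for streaming linear prediction [22] and Gaussian regression [23], [24]. None of these works treats adversarial bandit feedback or the trade-off between regret and violation.

This paper makes the following contributions.

- For two-point feedback and subquadratic memory, Theorems 1–3 determine the minimax violation in all four cases considered in [11], including its dependence on the dimension and the Slater margin. Both rates obtained in [11] under Slater's condition are optimal in $T$, and its logarithmic rate is impossible without that condition.
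- For one-point feedback and subquadratic memory, Theorem 4 shows that the minimax regret is $\Theta(\sqrt p\,T^{3/4})$. For strongly convex losses it is $(pT)^{2/3}$ up to a factor $\log^{1/3}T$.
- Theorem 5 shows that with $\mathcal O(p^2\log T)$ bits, the violation can be polylogarithmic in $T$ without Slater's condition.

The lower bounds are the main contribution. The algorithms combine known ideas and serve to show tightness. TABLE I compares the results.

**TABLE I.** Comparison with related works. $\mathcal O_p$ hides factors depending on $p$.

| Reference | Feedback | Loss | Regret | Violation without Slater's condition | Violation with Slater's condition |
|---|---|---|---|---|---|
| [14] | Full | Strongly convex | $\mathcal O(\log T)$ | $\mathcal O_p(\log T)$ | $\mathcal O_p(\log T)$ |
| [11] | Two-point | Convex | $\mathcal O_p(T^{\max\{c,1-c\}})$ | $\mathcal O_p(T^{1-c/2})$ | $\mathcal O_p(T^{1-c})$ |
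| [11] | Two-point | Strongly convex | $\mathcal O_p(\log T)$ | $\mathcal O_p(\sqrt{T\log T})$ | $\mathcal O_p(\log T)$ |
| [4] | One-point | Convex | $\tilde{\mathcal O}(p^{3/2}\sqrt T)$ | No constraints | No constraints |
| Here, subquadratic memory | Two-point | Convex | $R$ | $\Theta(\sqrt{pT\log(T/R)})$ | $\Theta(pT/(\varsigma R))$ |
| Here, subquadratic memory | Two-point | Strongly convex | $\mathcal O(p\log T)$ | $\Theta(\sqrt{pT})$ | $\Theta(p\log(T)/\varsigma)$ |
| Here, subquadratic memory | One-point | Convex | $\Theta(\sqrt p\,T^{3/4})$ | No constraints | No constraints |
| Here, $\mathcal O(p^2\log T)$ bits | Two-point | Convex | $\tilde{\mathcal O}(p\sqrt T+p^4)$ | $\mathcal O(p^4\log^2T)$ | $\mathcal O(p^4\log^2T)$ |

Section II sets up the problem. Section III gives the algorithms and theorems. Section IV illustrates the hard instance, and Section V concludes. The proofs are collected in the Appendix.

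**Notations:** $[m]=\{1,\dots,m\}$, and $[m,m']$ is an interval of integers. $\mathbb B^p$ is the Euclidean unit ball, $\mathcal P_{\mathbb K}$ is the Euclidean projection onto $\mathbb K$, and $\operatorname{ran}$ is the column space. For $Z\succ0$, we write $\|x\|_Z^2=x^TZx$, and $\mathcal P^Z_{\mathbb K}$ is the projection in this norm. $\chi^2(\cdot\|\cdot)$ is the chi-square divergence, and $\chi^2_m$ is a chi-square variable with $m$ degrees of freedom.

## II. PROBLEM FORMULATION

We use the model of [11] with normalized constants and scalar local constraints. Let $\mathbb X=\mathbb B^p$ with $p\ge2$. There are $n$ agents, linked at iteration $t$ by a directed graph $\mathcal G_t$. An adversary fixes local losses $f_{i,t}$ and local constraints $g_{i,t}$ in advance.

Agent $i$ selects $x_{i,t}\in\mathbb X$. Under *one-point feedback*, it observes the exact values of its two functions at $x_{i,t}$. Under *two-point feedback*, it also observes them at a second point of $\mathbb X$ of its choice.

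Put $f_t=\frac1n\sum_if_{i,t}$, $g_t=(g_{1,t},\dots,g_{n,t})$ and $\mathcal X_T=\{x\in\mathbb X:g_t(x)\le0\ \forall t\in[T]\}$. The performance metrics are
$$\text{Net-Reg}(T)=\frac1n\sum_{i=1}^n\sum_{t=1}^Tf_t(x_{i,t})-\min_{x\in\mathcal X_T}\sum_{t=1}^Tf_t(x),\tag{1}$$
$$\text{Net-CCV}(T)=\frac1n\sum_{i=1}^n\sum_{t=1}^T\|[g_t(x_{i,t})]_+\|.\tag{2}$$

**Assumption 1.** The functions $f_{i,t}:\mathbb X\to[-2,2]$ and $g_{i,t}:\mathbb X\to\mathbb R$ are convex and 1-Lipschitz, and $\mathcal X_T\neq\emptyset$.

**Assumption 2.** The union of any $B$ consecutive graphs $\mathcal G_t$ is strongly connected.

**Assumption 3** (Slater's condition). There is $x^\circ\in\mathbb X$ with $g_{i,t}(x^\circ)\le-\varsigma$ for all $i,t$, where $\varsigma\in(0,2^{-10}]$.

**Assumption 4.** Every $f_{i,t}$ is $\mu$-strongly convex with $\mu=1/2$.

When Assumption 4 is not imposed, we put $\mu=0$.

**Definition 1.** An algorithm *uses $M$ bits* if everything that the network carries from iteration $t$ to iteration $t+1$ is a string in $\{0,1\}^M$. The decisions are arbitrary Borel functions of the current string, the index $t$, and a common random seed $\omega$. The second evaluation points and the next string may also depend on all values already observed in the current iteration. The seed is not charged to memory.

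Our lower bounds cover all such algorithms, including those in which the agents pool their observations instantly. Our upper bounds communicate only along the edges of $\mathcal G_t$. We work in the range
$$T\ge p^2,\qquad C_0\,p\log T\le M\le\frac{c_0\,p^2}{\log^5T}.\tag{3}$$
Here $c_0$ is a small absolute constant. The large constant $C_0$ and the constants in $\mathcal O,\Omega,\Theta$ depend only on $n$ and $B$. The range (3) allows horizons as long as $\exp(\Omega(p^{1/6}))$.

Given a list of assumptions, consider the $M$-bit two-point algorithms with $\mathbf E[\text{Net-Reg}(T)]\le R$ on every instance satisfying them. Let $\mathrm{CCV}^*(M,R)$ be the infimum, over these algorithms, of the worst-case value of $\mathbf E[\text{Net-CCV}(T)]$ on the same instances.

## III. DISTRIBUTED BANDIT ONLINE ALGORITHMS WITH LIMITED MEMORY

### A. Algorithm Description

We describe two algorithms for a single learner that evaluates $f_t$ and $G_t=\max\{0,g_{1,t},\dots,g_{n,t}\}$.

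A network runs them by the interleaving device of [25]. By Assumption 2, a message relayed by every agent reaches all agents within $nB$ iterations. Each agent keeps the same $nB+1$ copies of the learner and uses them in rotation, drawing random vectors from the common seed. All agents therefore evaluate their functions at the same points. They relay the values, which arrive before that copy is used again.

The learner stores a point $\bar x_t\in\mathbb X$. It draws $u_t$ uniformly from the unit sphere and forms a direction $q_t$ with $\|q_t\|\le1$. Following the double smoothing of [6], it draws an independent uniform $\zeta_t\in\mathbb B^p$, plays $x_t=(1-2\delta)\bar x_t+\delta\zeta_t$, and computes
$$v_t=G_t(x_t),\qquad\hat a_t=\frac{G_t(x_t+\delta^2q_t)-G_t(x_t)}{\delta^2},\qquad\hat b_t=\frac{f_t(x_t+\delta^2q_t)-f_t(x_t)}{\delta^2}.\tag{4}$$
Here $\delta$ is a sufficiently high fixed power of $1/T$. Function values are rounded to multiples of $\delta^3$, the quotients are clipped to $[-\|q_t\|,\|q_t\|]$, and stored variables are rounded to multiples of $\delta$.

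Algorithm 1 takes the dual variable proportional to the current violation, as in [8], [10], [11]. It uses $\mathcal O(p\log T)$ bits.

> **Algorithm 1.** Input: a non-decreasing positive sequence $\{\beta_t\}$. Set $\bar x_1=0$.
>
> At iteration $t$, take $q_t=u_t$, compute (4), and update
> $$\bar x_{t+1}=\mathcal P_{\mathbb X}\Big(\bar x_t-\Big(\frac{p\hat b_t}{\beta_t}+\frac{v_t\hat a_t}2\Big)u_t\Big).$$

Algorithm 2 combines the online Newton step [26] with the exponentially growing multiplier of [13]. Its matrix increment is estimated from function values, as in bandit Newton methods such as [4].

> **Algorithm 2.** Input: $\nu\in(0,1]$. Set $\Gamma=11p\log T$, $\bar x_1=0$, $\lambda_1=1$ and $Z_1=p^3I$.
>
> If $\operatorname{tr}Z_t>T^{10}$, play the origin from then on. Otherwise take $q_t=Z_t^{-1/2}u_t$, compute (4), and update
> $$\gamma_t=\frac{p\lambda_t\hat a_t^2}4,\qquad\lambda_{t+1}=\lambda_t\Big(1+\frac{v_t}{30p^3\Gamma}\Big),\qquad\kappa_t=\nu+p^3(\lambda_{t+1}-\lambda_t+\gamma_t\lambda_t),$$
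> $$Z_{t+1}=(1-\gamma_t)Z_t+(p+2)\gamma_tZ_tq_tq_t^TZ_t+\kappa_tI,$$
> $$\hat\nabla_t=p(\hat b_t+\lambda_t\hat a_t)Z_tq_t,\qquad\bar x_{t+1}=\mathcal P_{\mathbb X}^{Z_{t+1}}\big(\bar x_t-Z_{t+1}^{-1}\hat\nabla_t\big).$$

### B. Performance Analysis for Convex Case

We begin without Slater's condition.

**Theorem 1.** *Suppose Assumptions 1–2 and (3) hold, and $C_0\sqrt{pT}\le R\le T/64$. Then*
$$\mathrm{CCV}^*(M,R)=\Theta\Big(\sqrt{pT\log(T/R)}\Big).$$
*The upper bound is attained by Algorithm 1 with $\beta_1=\lceil R/C_0\rceil$ and $\beta_{t+1}=\beta_t+v_t^2\min\{\beta_t,T\}/(16p)$.*

The proof is in Appendix B.

**Theorem 2.** *Suppose Assumptions 1–3 and (3) hold, and $C_0\sqrt{pT}\le R\le T/64$. Then*
$$\Omega\Big(\min\Big\{\sqrt{pT},\frac{pT}{\varsigma R}\Big\}\Big)\le\mathrm{CCV}^*(M,R)\le\mathcal O\Big(\frac{pT}{\varsigma R}\Big).$$
*In particular, $\mathrm{CCV}^*(M,R)=\Theta(pT/(\varsigma R))$ when $\varsigma R\ge\sqrt{pT}$. The lower bound holds even if $x^\circ$ and $\varsigma$ are known. The upper bound is attained by Algorithm 1 with $\beta_t=\lceil R/C_0\rceil$.*

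The proof is in Appendix C.

**Remark 1.** Without Slater's condition, accepting more regret reduces the violation by at most a factor of order $\sqrt{\log T}$. With it, the two can be exchanged at a fixed product $pT/\varsigma$. Taking $R=T^c$ shows that the trade-off $(T^c,T^{1-c})$ of [11] is optimal in $T$.

### C. Performance Analysis for Strongly Convex Case

**Theorem 3.** *Suppose Assumptions 1, 2, 4 and (3) hold, and $C_0p\log T\le R\le T^{3/4}$. Then*
$$\mathrm{CCV}^*(M,R)=\Theta\big(\sqrt{pT}\big).$$
*If Assumption 3 is added and $p/\varsigma^2\le T^{3/4}$, then*
$$\mathrm{CCV}^*(M,R)=\Theta\Big(\frac{p\log T}\varsigma\Big).$$
*Both upper bounds are attained by Algorithm 1 with $\beta_t=t/2$.*

The proof is in Appendix D.

**Remark 2.** The gap between polynomial and logarithmic violation found in [11] is therefore present for every algorithm in the range (3). The first lower bound uses no regret guarantee at all.

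### D. Performance Analysis for One-Point Feedback

Let $\mathrm{Reg}^*(M)$ be the minimax value of $\mathbf E[\text{Net-Reg}(T)]$ for $M$-bit one-point algorithms when all $g_{i,t}\equiv-1$.

**Theorem 4.** *Suppose Assumptions 1–2 and (3) hold. Then*
$$\mathrm{Reg}^*(M)=\Theta\big(\sqrt p\,T^{3/4}\big).$$
*If Assumption 4 is added, then*
$$\Omega\big((pT)^{2/3}\big)\le\mathrm{Reg}^*(M)\le\mathcal O\big((pT)^{2/3}\log^{1/3}T\big).$$

The proof is in Appendix E.

**Remark 3.** For $n=1$ this is the classical problem of [1], with bounded Lipschitz losses, exact observations and an oblivious adversary. Take $T$ to be a large power of $p$. It follows that any guarantee $\mathrm{poly}(p)\,T^{3/4-\epsilon}$ with fixed $\epsilon>0$ requires $\Omega(p^2/\log^5p)$ bits, where the constant depends on the guarantee. This applies to [3], [4], and it explains the exponent $3/4$ in the distributed result of [12].

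### E. Performance Analysis with Quadratic Memory

**Theorem 5.** *Suppose Assumptions 1–2 hold and $T\ge p^2$. Algorithm 2 with $\nu=\min\{1,\sqrt{p\Gamma/T}\}$ uses $\mathcal O(p^2\log T)$ bits and satisfies*
$$\mathbf E[\text{Net-Reg}(T)]=\mathcal O\big(p\sqrt{T\log T}+p^4\log T\big),\qquad\mathbf E[\text{Net-CCV}(T)]=\mathcal O\big(p^4\log^2T\big).$$
*Under Assumption 4, the choice $\nu=1/2$ gives regret $\mathcal O(p^4\log T)$ with the same violation bound.*

The proof is in Appendix F.

**Remark 4.** When $T$ is a large power of $p$, these bounds fall below the polynomial lower bounds of Theorems 1–3. The upper limit on $M$ in (3) is thus tight up to a factor $\mathcal O(\log^6T)$.

## IV. ILLUSTRATIVE EXAMPLE

A simulation cannot test a statement about all algorithms, so we describe a small case of the hard instance instead. Take independent Gaussian $d\times k$ matrices $\Xi_1,\dots,\Xi_4$ with $k\ll d$, a secret unit vector $\theta$, and the random walk $S_s=(\Xi_1+\dots+\Xi_s)\theta$. In stage $s$, the constraint or loss is the distance to $A_s$, where
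$$A_1=S_1+\operatorname{ran}\Xi_2+\operatorname{ran}(\Xi_3+\Xi_4),\qquad A_2=S_2+\operatorname{ran}(\Xi_3+\Xi_4),$$
$$A_3=S_3+\operatorname{ran}\Xi_4,\qquad A_4=\{S_4\}.$$

Every $A_s$ contains $S_4$. A learner that stays one step behind the walk pays about $\sqrt d$ per stage. Over $N$ stages this adds up to about $\sqrt N\,\|S_N\|$, even when $N$ is far larger than $d$. A learner that remembers $A_2$ when it sees $A_3$ does better, because $A_2\cap A_3=\{S_4\}$. But $A_2$ takes about $kd$ numbers to describe.

A symmetry rules out cheaper shortcuts. At any stage, the past splits into at most $\log_2N$ dyadic blocks, and each block shows $\theta$ only through a random rotation of its own. Earlier blocks may disclose that rotation, but they can pass on only $M$ bits about it. Lemma 3 shows that this reveals $\mathcal O(\sqrt{M\log k})$ bits of $\theta$ per block, whereas $\theta$ has $k$ bits. The learner must therefore locate each step afresh. For a step of length $\rho$, this takes $\Omega(p)$ iterations with two-point feedback and $\Omega(p^2/\rho^2)$ iterations with one-point feedback.

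**Remark 5.** Several ingredients have precedents. The hardness of intersecting subspaces is used in [22], multi-level subspace constructions in [19], and robustly independent vectors in [18]. High-moment and replica arguments against bounded memory appear in [23], [24], [27]. Phases of geometrically increasing length are used to force violation in [14]. To our knowledge, the dyadic walk and the rotation argument of Lemmas 3–4 are new.

## V. CONCLUSIONS

Below quadratic memory, gradient-estimation methods are minimax optimal for bandit convex optimization in the regimes studied here, up to one factor $\log^{1/3}T$. Both the second evaluation and Slater's condition change the achievable power of $T$.

Our lower bounds count the memory of the whole network, and they use functions that are nonsmooth and vary in time. They do not settle the question of [17] for a fixed function. The logarithmic gap in the memory threshold and the optimal dependence on the network also remain open.

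## APPENDIX

### A. Useful Lemmas

Lemmas 1–5 assume (3). A small absolute constant $c_1$ is fixed in Lemma 1, and $c_0$ is chosen afterwards. Put
$$L=\lceil\log_2T\rceil,\qquad d=p-L,\qquad k=\Big\lfloor\frac{c_1d}{8L}\Big\rfloor,\qquad\mathcal Q=\{\pm k^{-1/2}\}^k.$$
Condition (3) gives $M\ge p$ and $\log^5T\le c_0p$. For small $c_0$, it follows that $d\ge p/2$, that $k/L$ is as large as we please, and that
$$2L\sqrt{M\log_2(k+1)}\le\frac k{16},\qquad M\le\frac{c_1d\lfloor k/8\rfloor}4.\tag{5}$$

A *search* for a target set is a deterministic adaptive sequence of query points. The law of each answer depends only on the distance $\varrho$ from the query to the target. The search is *admissible* in either of two cases.

- **(E)** There are at most $d/4$ queries, and the answer is $\varrho$ itself.
- **(N)** There are at most $m\le2T$ queries, and the answer is a fresh sample from a law $\mathsf H_\varrho$ on $\mathbb R$. For all $\varrho,\varrho'$, we require $\chi^2(\mathsf H_\varrho\|\mathsf H_{\varrho'})\le\kappa^2(\varrho-\varrho')^2$, where $\kappa^2\le c_1\min\{1/d,d/m\}$.

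A search *succeeds* if some query has $\varrho<\sqrt d/8$. We first show that a Gaussian point is exponentially unlikely to be found.

**Lemma 1.** *Let $E$ be a Euclidean space of dimension $d'\in[3d/4,d]$. Let $\xi\in E$ be Gaussian with any mean and covariance $\alpha^2I$, where $\alpha\in[1/2,1]$. An admissible search for $\{\xi\}$ succeeds with probability at most $e^{-2c_1d}$.*

**Proof.** Translate so that the mean is zero, and reveal $\rho_0=\|\xi\|$.

(i) In case (E), the answer to a query $w_i$ is determined by $\langle w_i,\xi\rangle$. Choose orthonormal vectors $e_1,e_2,\dots$ adaptively so that $w_i\in\operatorname{span}(e_1,\dots,e_i)$. Given $\rho_0$ and the coordinates revealed so far, the remaining component of $\xi$ is uniform on a sphere. Hence $\rho_0$ and these coordinates have the same joint law as for a fixed orthonormal system.

The squared distance from $\xi$ to the span of all the $e_i$ is thus distributed as $\alpha^2\chi^2_l$ with $l\ge d/2$. Since $\mathbf Ee^{-4\chi_l^2}=9^{-l/2}$, the success probability is at most
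$$\mathbf P(\chi_l^2<d/16)\le e^{d/4}9^{-d/4}\le e^{-d/4}.$$

(ii) In case (N), we have $\rho_0\in[\sqrt d/4,2\sqrt d]$ except with probability $e^{-\Omega(d)}$. Condition on such a value. Write $\xi=\rho_0\xi_0$, write the queries as $\rho_0w_i$, and let $u_i$ be a unit vector with $w_i=\|w_i\|u_i$. Success implies the event $F$ that $\|w_i-\xi_0\|<1/2$ for some $i$.

For $b\in[-1,1]$, define
$$\phi_i(b)=\rho_0\sqrt{\max\{1/4,\ \|w_i\|^2+1-2\|w_i\|b\}}.$$
Its Lipschitz constant is at most $\rho_0\|w_i\|/\max\{1/2,|\|w_i\|-1|\}\le6\sqrt d$. Until $F$ occurs, the true distance equals $\phi_i(\langle u_i,\xi_0\rangle)$. We may therefore use this value for all answers without changing $\mathbf P(F)$.

Let $\Lambda=6\kappa\sqrt d$, which is at most $1/2$ for small $c_1$. With each answer, draw a conditionally independent sign $o_i\in\{\pm1\}$ of mean $\Lambda\langle u_i,\xi_0\rangle$. Starting from $\hat\xi_1=0$, let $\hat\xi_{i+1}$ be the projection onto the unit ball of
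$$\hat\xi_i+\frac{o_i-\Lambda\langle u_i,\hat\xi_i\rangle}{2\sqrt m}\,u_i.$$
Put $b_i=\Lambda\langle u_i,\xi_0-\hat\xi_i\rangle$ and $\tilde o_i=o_i-\Lambda\langle u_i,\xi_0\rangle$. Telescoping $\|\hat\xi_i-\xi_0\|^2$ gives
$$\sum_i(\tilde o_i+b_i)b_i\le2\Lambda\sqrt m\le12\sqrt{c_1}\,d.$$
By Hoeffding's lemma, $\mathbf E\exp(-\sum_i\tilde o_ib_i-\frac12\sum_ib_i^2)\le1$. Combining the two bounds yields
$$\mathbf E\exp\Big(\frac12\sum_ib_i^2\Big)\le e^{12\sqrt{c_1}d}.\tag{6}$$

Let $\mathbf P'$ be the law obtained by generating the $i$th answer and $o_i$ from $\hat\xi_i$ in place of $\xi_0$. Under $\mathbf P'$, the queries are independent of $\xi_0$. The event $F$ requires $\langle u_i,\xi_0\rangle>\sqrt3/2$ for some $i$. The spherical cap bound therefore gives $\mathbf P'(F)\le me^{-3d'/8}\le me^{-d/4}$.

At step $i$, the chi-square divergence between the two laws is at most $b_i^2$ for the answer and at most $4b_i^2/3$ for the sign. The likelihood ratio $Y=d\mathbf P/d\mathbf P'$ thus satisfies
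$$\mathbf E\Big[Y\exp\Big(-3\sum_ib_i^2\Big)\Big]\le1.\tag{7}$$
Separate the case $\sum_ib_i^2>d/32$, and then the case $Y>e^{d/8}$. By (6) and (7),
$$\mathbf P(F)\le e^{(12\sqrt{c_1}-1/64)d}+e^{-d/32}+2Te^{-d/8}.$$
The lemma follows by taking $c_1$ small and then $c_0$ small. ∎

The next lemma converts a search into a short list of candidates for $\theta$.

**Lemma 2.** *For $\sigma\in\{0,1\}^M$, let $\mathcal B_\sigma\subseteq E$ have probability at most $e^{-c_1d}$ under every Gaussian law in Lemma 1. Let $\Xi:\mathbb R^k\to E$ be a standard Gaussian matrix. With probability at least $1-2^{-M}$,*
$$|\{\theta\in\mathcal Q:\Xi\theta\in\mathcal B_\sigma\}|\le2^ke^{-k/8}\quad\text{for all }\sigma.$$

**Proof.** Let $j=\lfloor k/8\rfloor$, and let $\Pi$ be an orthogonal projection of rank at most $j$. For uniform $\theta\in\mathcal Q$ and a standard Gaussian vector $\zeta$,
$$\mathbf Ee^{k\|\Pi\theta\|^2/4}=\mathbf Ee^{\sqrt{k/2}\langle\Pi\zeta,\theta\rangle}\le\mathbf Ee^{\|\Pi\zeta\|^2/4}\le2^{j/2}.$$
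So the fraction of $\mathcal Q$ within distance $1/2$ of $\operatorname{ran}\Pi$ is at most $2^{j/2}e^{-3k/16}\le e^{-k/8}$.

Any larger subset of $\mathcal Q$ therefore contains $\theta_1,\dots,\theta_j$, each at distance at least $1/2$ from the span of its predecessors. Fix such a tuple. Given $\Xi\theta_1,\dots,\Xi\theta_{i-1}$, the vector $\Xi\theta_i$ has one of the Gaussian laws in Lemma 1. All $j$ images thus lie in $\mathcal B_\sigma$ with probability at most $e^{-c_1dj}$. By a union bound and (5), the failure probability is at most $2^M2^{kj}e^{-c_1dj}\le2^{-M}$. ∎

The following lemma is the key step. It bounds what $M$ bits about a rotation are worth.

**Lemma 3.** *For $\sigma\in\{0,1\}^M$ and each unit vector $y\in\mathbb R^k$, let $\mathcal L_\sigma(y)\subseteq\mathcal Q$ have at most $\Lambda$ elements. Let $O$ be a Haar-distributed orthogonal matrix, and put $\Delta=2\sqrt{M\log_2(k+1)}$. With probability at least $1-2^{-M}$,*
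$$Y_\sigma:=|\{\theta\in\mathcal Q:\theta\in\mathcal L_\sigma(O\theta)\}|\le2^\Delta\Lambda\quad\text{for all }\sigma.$$

**Proof.** For an integer $j\ge1$,
$$\mathbf EY_\sigma^j=\sum_{\theta_1,\dots,\theta_j\in\mathcal Q}\mathbf P\big(\theta_i\in\mathcal L_\sigma(O\theta_i)\ \forall i\big).$$
Tuples with the same Gram matrix differ by an orthogonal map. For all of them, $(O\theta_1,\dots,O\theta_j)$ has the same law $\pi$. Their total contribution is therefore at most
$$\int\prod_{i=1}^j|\mathcal L_\sigma(y_i)|\,\pi(dy_1\cdots dy_j)\le\Lambda^j.$$
An inner product of two points of $\mathcal Q$ takes at most $k+1$ values. Hence $\mathbf EY_\sigma^j\le\Lambda^j(k+1)^{j(j-1)/2}$.

By Markov's inequality, $Y_\sigma\le\Lambda(k+1)^{(j-1)/2}2^{2M/j}$ except with probability $2^{-2M}$. Choose $j=\lceil2\sqrt{M/\log_2(k+1)}\rceil$ and take a union bound over $\sigma$. ∎

We now define the *walk*. Let $N\le2^L$ be a power of two. A dyadic interval is a set $[(a-1)2^b+1,a2^b]$. For $s\in[N]$, let $\mathcal D_s$ consist of the maximal dyadic intervals in $[s+1,N]$. They partition that set, and there are at most $L$ of them.

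Let $\theta$ be uniform on $\mathcal Q$, and let $\Xi_1,\dots,\Xi_N$ be standard Gaussian $d\times k$ matrices, all independent. Write $\Xi_I=\sum_{s\in I}\Xi_s$. For a fixed subspace $U\subseteq\mathbb R^d$ of dimension at most $Lk$, set
$$S_s=\Xi_{[s]}\theta,\qquad W_s=U+\sum_{I\in\mathcal D_s}\operatorname{ran}\Xi_I,\qquad A_s=S_s+W_s,\qquad V=\operatorname{ran}\Xi_{[N]}.$$
Then $\dim W_s\le d/4$, $A_s=S_N+W_s$, and $S_N\in V$.

A *searcher* has a seed $\omega$ and states $\sigma_s\in\{0,1\}^M$. The state $\sigma_0$ is any function of $(\omega,V)$. In stage $s$, the searcher knows $(\omega,\sigma_{s-1},W_s)$ and performs an admissible search for $A_s$. It then computes $\sigma_s$ from $\omega$, $\sigma_{s-1}$, $A_s$ and the answers.

**Lemma 4.** *With probability at least $7/8$, a searcher succeeds in none of the $N$ stages.*

**Proof.** Fix a stage $t$. Represent each noisy answer as a function of the distance and an independent uniform variable. Condition on $\omega$ and on the uniform variables of the stages before $t$. Then $\sigma_s$ is a function of $(\sigma_{s-1},A_s)$ for $s<t$.

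(i) *From success to a list.* Let $\Pi$ be the projection onto $E=W_t^\perp$, so that
$$\operatorname{dist}(w,A_t)=\|\Pi(w-S_{t-1})-\Pi\Xi_t\theta\|.$$
Given $(S_{t-1},W_t)$, let $\mathcal B_\sigma$ be the set of $\xi\in E$ for which the stage-$t$ search from state $\sigma$ succeeds against $S_{t-1}+\xi+W_t$ with probability greater than $e^{-c_1d}$. By Lemma 1 and Markov's inequality, these sets satisfy the hypothesis of Lemma 2.

Define
$$\mathcal L=\{\theta'\in\mathcal Q:\Pi\Xi_t\theta'\in\mathcal B_{\sigma_{t-1}}\},$$
and replace $\mathcal L$ by the empty set if it has more than $\Lambda=2^ke^{-k/8}$ elements. The matrix $\Xi_t$ is independent of $(S_{t-1},W_t)$, and Lemma 2 is uniform in $\sigma$. Therefore
$$\mathbf P(\text{success in stage }t)\le e^{-c_1d}+2^{-M}+\mathbf P(\theta\in\mathcal L).\tag{8}$$

(ii) *Hidden rotations.* Let $J_1,\dots,J_{\ell^*}$ be the maximal dyadic intervals in $[t-1]$, from left to right, so that $\ell^*\le L$. Let $\tau_0=\sigma_0$, and let $\tau_\ell$ be the state at the end of $J_\ell$.

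Without changing the law of the walk, write $\Xi_s=\tilde\Xi_sO_\ell$ for $s\in J_\ell$. Here the $\tilde\Xi_s$ are standard Gaussian, the $O_\ell$ are Haar distributed, and all are independent. Condition on the $\tilde\Xi_s$ and on $\Xi_t,\dots,\Xi_N$. The remaining variables $\theta,O_1,\dots,O_{\ell^*}$ are independent. Put $y_\ell=O_\ell\theta$.

Let $s\in J_\ell$. The point $S_s$ is a function of $y_{\le\ell}$. An interval $I\in\mathcal D_s$ does not contain $s$, so it lies either inside $J_\ell$ or to its right. In the first case, $\operatorname{ran}\Xi_I=\operatorname{ran}\tilde\Xi_I$ is fixed. In the second case, $\Xi_I$ is a function of $O_{>\ell}$. Consequently,
$$\tau_\ell\text{ is a function of }(\tau_{\ell-1},y_{\le\ell},O_{>\ell}).\tag{9}$$

(iii) *Removing the blocks.* Let $\mathcal V_\ell=(\tau_\ell,y_{\le\ell},O_{>\ell})$. We construct lists $\mathcal L_\ell$ that are functions of $\mathcal V_\ell$ and always have at most $2^{(\ell^*-\ell)\Delta}\Lambda$ elements. We start from $\mathcal L_{\ell^*}=\mathcal L$.

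By (9), we can write $\mathcal L_\ell=\Psi(\tau_{\ell-1},y_\ell;y_{<\ell},O_{>\ell})$. Define
$$\mathcal L_{\ell-1}=\{\theta'\in\mathcal Q:\theta'\in\Psi(\tau_{\ell-1},O_\ell\theta';y_{<\ell},O_{>\ell})\}.$$
This is a function of $\mathcal V_{\ell-1}$, and it contains $\theta$ exactly when $\mathcal L_\ell$ does. The rotation $O_\ell$ is independent of $(y_{<\ell},O_{>\ell})$, and Lemma 3 is uniform in $\tau_{\ell-1}$. So the size bound fails with probability at most $2^{-M}$. When it fails, we replace the list by the empty set.

Finally, $\mathcal V_0$ is independent of $\theta$. By (5),
$$\mathbf P(\theta\in\mathcal L)\le L2^{-M}+2^{L\Delta}\Lambda2^{-k}\le L2^{-M}+e^{-k/16}.$$
Insert this in (8) and sum over the $N\le2^L$ stages. The total is at most $1/8$, because $k/L$ is large and $M\ge p$. ∎

We use a rescaled form of Lemma 4. For $\eta\in(0,1]$, let $X=\eta S_N/(2\sqrt{Nd})$ if $\|S_N\|\le2\sqrt{Nd}$, and let $X=0$ otherwise. Then $X\in V$ and $\|X\|\le\eta$. Since $S_N$ is centered Gaussian with covariance $NI$, the second case has probability at most $1/8$. Thus, when the targets are $X+W_s$,
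$$\mathbf P\big(\text{every query of every stage is at distance}\ge\rho\text{ from its target}\big)\ge\frac34,\qquad\rho=\frac\eta{16\sqrt N}.\tag{10}$$
A noisy answer with $\chi^2(\mathsf H_\varrho\|\mathsf H_{\varrho'})\le(\varrho-\varrho')^2$ in the rescaled distance has $\kappa=\eta/(2\sqrt{Nd})$.

We next build constraints from several walks. Write $x=(z,w)\in\mathbb R^L\times\mathbb R^d$, put $h=\lfloor d/12\rfloor$, and allow $\varsigma\in[0,2^{-10}]$. Take $K\le L$ consecutive phases of lengths $T_r\ge hN$. Phase $r$ has its own independent $\theta$ and matrices, which give $X^r$, $V^r$ and $W_s^r$ with $U=\sum_{r'>r}V^{r'}$.

Mark each iteration of phase $r$ independently with probability $hN/T_r$. Call the first $hN$ marked iterations *active*, and group them in order into stages of $h$. In an active iteration of stage $s$, let
$$g_{1,t}(z,w)=\tfrac12\operatorname{dist}(w,z_rX^r+W_s^r)+\varsigma(2z_r-1).\tag{11}$$
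All other constraint functions equal $-1$.

The function (11) is convex, has Lipschitz constant at most $1/\sqrt2+2\varsigma\le1$, and equals $-\varsigma$ at the origin. Let $\mathbf e_r$ be the $r$th basis vector of $\mathbb R^L$. The point $y^r=\frac12(\mathbf e_r,X^r)$ satisfies the constraints of phase $r$. It also satisfies those of earlier phases, since $X^r\in V^r\subseteq W_s^{r'}$ for $r'<r$.

**Lemma 5.** *Run an $M$-bit two-point algorithm on these constraints and any deterministic losses. Let $\varepsilon_r$ be the expected average of $|z_r-1/2|$ over the decisions of all agents in phase $r$. If $\varepsilon_r\le1/16$ and $\varsigma\varepsilon_r\le\rho/64$, then phase $r$ contributes at least $\eta h\sqrt N/512$ to $\mathbf E[\text{Net-CCV}(T)]$.*

**Proof.** Fix an agent $i$, and condition on the marks and on the vectors $\theta$ and matrices of the other walks. The memory at the start of phase $r$ depends on the $r$th walk only through $V^r$.

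If $z_r\neq0$, the distance in (11) equals $|z_r|\operatorname{dist}(w/z_r,X^r+W_s^r)$. If $z_r=0$, it is determined by $W_s^r$. A searcher can therefore simulate the phase with two exact queries per active iteration. Let it make a third query for the decision $x_{i,t}$. This is admissible because $3h\le d/4$.

Let $F$ be the event in (10). At every active iteration, the decision $x_{i,t}=(z,w)$ satisfies
$$[g_{1,t}(x_{i,t})]_+\ge\frac\rho4\mathbf 1_F-\Big(\frac\rho2+2\varsigma\Big)\Big|z_r-\frac12\Big|.$$
The number of marks has mean $hN$ and variance at most $hN$. So the expected number of active iterations is at least $hN-\sqrt{hN}/2\ge hN/2$. Given the marks, $F$ has probability at least $3/4$. Moreover, the mark at iteration $t$ is independent of $x_{i,t}$.

Summing over the active iterations and averaging over $i$ gives a contribution of at least
$$hN\Big(\frac{3\rho}{32}-\Big(\frac\rho2+2\varsigma\Big)\varepsilon_r\Big)\ge\frac{hN\rho}{32}=\frac{\eta h\sqrt N}{512}.\qquad∎$$

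To bound $\varepsilon_r$, modify the instance after the last iteration $t_r$ of phase $r$. Let all later constraints equal $-1$ and all later losses equal $\frac14\|x-y^r\|^2$. The point $y^r$ is feasible for the modified instance and minimizes the later losses, and the run up to $t_r$ is unchanged. An algorithm with worst-case expected regret at most $R$ therefore satisfies
$$\mathbf E\Big[\frac1n\sum_{i=1}^n\sum_{t\le t_r}\big(f_t(x_{i,t})-f_t(y^r)\big)\Big]\le R.\tag{12}$$

The remaining lemmas serve the upper bounds. It suffices to treat one copy of the learner, since the bounds below also hold for runs shorter than $T$. Passing to the network multiplies the regret bound by $nB+1$ and the bound on $\mathbf E\sum_tv_t$ by $\sqrt n(nB+1)$.

Fix $y\in\mathbb X$ with $g_{i,t}(y)\le-\varsigma_y\le0$ for all $i,t$. Put $D_t=\|\bar x_t-y\|^2\le4$ and $\Delta_t=f_t(x_t)-f_t(y)\in[-2,2]$.

**Lemma 6.** *The gradients $a_t=\nabla G_t(x_t)$ and $b_t=\nabla f_t(x_t)$ exist almost surely. If $G_t(x_t)=0$, then $a_t=0$. Otherwise, $\langle a_t,x_t-y\rangle\ge G_t(x_t)+\varsigma_y$. Given the past and $u_t$, both $|\hat a_t-\langle a_t,q_t\rangle|$ and $|\hat b_t-\langle b_t,q_t\rangle|$ have mean at most $4p\delta$.*

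**Proof.** Convex functions are differentiable almost everywhere, and $x_t$ has a density. A zero of $G_t$ is a minimizer. Elsewhere, $a_t$ is a subgradient of $\max_ig_{i,t}$, which gives the inequality.

Before rounding, convexity places $\hat b_t$ between $\langle\nabla f_t(x_t),q_t\rangle$ and $\langle\nabla f_t(x_t+\delta^2q_t),q_t\rangle$. The laws of these two points are at total variation distance at most $1-(1-\delta)^p\le p\delta$. So the mean error is at most $2p\delta$. Rounding adds at most $2\delta$, and clipping adds nothing. The same argument applies to $G_t$. ∎

We account for finite precision as follows. Round $\bar x_t$ toward the origin, $\beta_t$ and $\lambda_t$ down, and $Z_t$ up in the semidefinite order. This preserves the ranges and monotonicity properties used below.

Every term in the estimates below is bounded by a fixed power of $T$, and so is its Lipschitz constant in the stored and observed numbers. The exponents do not depend on $\delta$. Replace $\hat a_t,\hat b_t$ by $\langle a_t,q_t\rangle,\langle b_t,q_t\rangle$, identify $x_t-y$ with $\bar x_t-y$, and ignore rounding. By Lemma 6, this changes each estimate by $\delta T^{\mathcal O(1)}$ in mean. We choose $\delta$ so that the accumulated change is at most 1, and omit it from the formulas. We write $\mathbf E_t$ for expectation over $u_t$, given the past and $x_t$.

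**Lemma 7.** *Algorithm 1 satisfies*
$$\frac{2\Delta_t+\mu D_t}{\beta_t}+\frac{v_t^2+2\varsigma_yv_t}{2p}\le D_t-\mathbf E_tD_{t+1}+\frac{2p}{\beta_t^2}.\tag{13}$$

**Proof.** Since $\mathbf E_tu_tu_t^T=I/p$, the step has mean $b_t/\beta_t+v_ta_t/(2p)$. Its second moment is
$$p\Big\|\frac{b_t}{\beta_t}+\frac{v_ta_t}{2p}\Big\|^2\le\frac{2p}{\beta_t^2}+\frac{v_t^2}{2p}.$$
Expand $D_{t+1}$ using nonexpansiveness of the projection. Then apply Lemma 6 and $\langle b_t,x_t-y\rangle\ge\Delta_t+\mu D_t/2$. ∎

### B. Proof of Theorem 1

(i) *Lower bound.* Take $\varsigma=0$, $\eta=1$, $K=\lfloor\log_{64}(T/R)\rfloor$ and $T_r=\lfloor T/K\rfloor$. Let $N$ be the largest power of two with $hN\le T_r$. In phase $r$, give every agent the loss $17^{r-K}|z_r-1/2|$. After the last phase, use zero losses.

The losses are nonnegative, so (12) gives
$$17^{r-K}T_r\varepsilon_r\le R+\frac{T_r}2\sum_{r'<r}17^{r'-K}\le R+\frac{17^{r-K}T_r}{32}.$$
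Since $64K\cdot17^{K-1}\le64^K\le T/R$ and $T_r\ge T/(2K)$, we have $17^{K-1}R\le T_r/32$. Hence $\varepsilon_r\le1/16$. By Lemma 5, the expected violation is at least $Kh\sqrt N/512=\Omega(\sqrt{pTK})$. Some realization of the instance attains this value.

(ii) *Upper bound.* Let $y$ be the best point of $\mathcal X_T$. Multiply (13) by $\beta_t$ and sum. We have $\sum_t\beta_t(D_t-D_{t+1})\le4\beta_{T+1}$ and $\sum_t\beta_tv_t^2/(2p)\ge8(\beta_{T+1}-\beta_1)$. Since $\beta_1\ge\sqrt{pT}$,
$$2\mathbf E\sum_t\Delta_t+4\mathbf E\beta_{T+1}\le8\beta_1+\frac{2pT}{\beta_1}\le10\beta_1.$$
The regret is thus at most $5\beta_1$, which gives network regret at most $R$ for large $C_0$. Since $\Delta_t\ge-2$, we also get $\mathbf E\beta_{T+1}\le4T$. Finally,
$$\frac1{16p}\sum_tv_t^2=\sum_t\frac{\beta_{t+1}-\beta_t}{\min\{\beta_t,T\}}\le2\log\frac{\beta_{T+1}}{\beta_1}+\frac{\beta_{T+1}}T.$$
The inequalities of Jensen and Cauchy–Schwarz yield $\mathbf E\sum_tv_t=\mathcal O(\sqrt{pT\log(T/R)})$. ∎

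### C. Proof of Theorem 2

(i) *Lower bound.* Use one phase of length $T$, with $\eta=1$ and losses $|z_1-1/2|$. The origin is a Slater point. By (12), $\varepsilon_1\le R/T\le1/16$.

Let $N$ be the largest power of two not exceeding $\min\{T/h,(T/(1024\varsigma R))^2\}$, a number that is at least 1. Then $\varsigma\varepsilon_1\le1/(1024\sqrt N)=\rho/64$. Lemma 5 gives expected violation at least $h\sqrt N/512$, which is the stated bound.

(ii) *Upper bound.* Write $\beta=\beta_t\in[\sqrt{pT},T]$. Summing (13) gives
$$\frac2\beta\,\mathbf E\sum_t\Delta_t+\frac{\varsigma_y}p\,\mathbf E\sum_tv_t\le4+\frac{2pT}{\beta^2}\le6.$$
Taking $y$ to be the best feasible point bounds the regret by $3\beta$. Taking $y=x^\circ$ and using $\Delta_t\ge-2$ gives $\mathbf E\sum_tv_t\le10pT/(\varsigma\beta)$. ∎

### D. Proof of Theorem 3

(i) *Lower bound without Slater's condition.* Use the losses $\frac14\|x\|^2$ and one walk with $\eta=1$ and $U=\{0\}$. Let $N$ be the largest power of two with $hN\le T$. In the $s$th block of $h$ iterations, set $g_{1,t}(z,w)=\operatorname{dist}(w,X+W_s)$. All other constraints equal $-1$.

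The point $(0,X)$ is feasible. The simulation in Lemma 5 and the bound (10) give expected violation at least $\frac34hN\rho=\Omega(\sqrt{pT})$.

(ii) *Lower bound with Slater's condition.* Take $\eta=1/16$, and let $N$ be the largest power of two not exceeding $(1024\varsigma)^{-2}$. Then $\varsigma\le\rho/4$.

Put $T_0=\lceil T^{3/4}\rceil\ge\max\{R,hN\}$ and $T_r=2^{12r}T_0$. Let $K$ be the largest integer with $2T_K\le T$, so that $K=\Theta(\log T)$. In phase $r$, give every agent the loss $\frac14\|x-\frac12(\mathbf e_r,0)\|^2$. Keep the last loss until iteration $T$.

At $y^r$, the loss is at most $2^{-12}$ in phase $r$ and at most 1 earlier. By Jensen's inequality and (12),
$$\frac{T_r\varepsilon_r^2}4\le R+\sum_{1\le r'<r}T_{r'}+2^{-12}T_r\le(2^{-11}+2^{-12})T_r.$$
Hence $\varepsilon_r\le1/16$ and $\varsigma\varepsilon_r\le\rho/64$. By Lemma 5, each of the $K$ phases contributes $\Omega(p/\varsigma)$.

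(iii) *Upper bounds.* Multiply (13) by $\beta_t=\mu t$ and sum. The distance terms telescope, and the regret is at most $2p(1+\log T)$.

For $l\ge p$, summing (13) over the iterations in $[l,2l-1]$ gives
$$\mathbf E\sum_t(v_t^2+2\varsigma_yv_t)\le2p\Big(4+\sum_t\frac8t+\sum_t\frac{8p}{t^2}\Big)\le40p.$$
This block contributes at most $\sqrt{40pl}$ to $\mathbf E\sum_tv_t$. Under Slater's condition, it contributes at most $20p/\varsigma$. Sum over $l=p,2p,4p,\dots$, and add at most $2p$ for the first iterations. ∎

### E. Proof of Theorem 4

(i) *Lower bounds.* Use one walk with $U=\{0\}$ and $N\le T$. Split the iterations into $N$ stages of length at most $\lceil T/N\rceil$. Let $\upsilon_t$ be independent and uniform on $[0,1]$. In stage $s$, set
$$f_{1,t}(x)=\upsilon_t+\frac{\upsilon_t(1-\upsilon_t)}{16}\operatorname{dist}(w,X+W_s)+\frac\mu2\|x\|^2,$$
and set $f_{i,t}(x)=\frac\mu2\|x\|^2$ for $i>1$. These losses satisfy the assumptions, and the distance is at most 2 on $\mathbb X$.

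Subtract the known quadratic term from agent 1's observation. At distance $\varrho$, what remains is $\upsilon_t+a\upsilon_t(1-\upsilon_t)$, where $a=\min\{\varrho,2\}/16$. Its density is
$$\varphi_a(y)=\big((1+a)^2-4ay\big)^{-1/2},\qquad y\in[0,1].$$
For $a\in[0,1/8]$, we have $8/9\le\varphi_a\le8/7$ and $|\partial_a\varphi_a|=|1+a-2y|\,\varphi_a^3\le2$. Hence $\chi^2(\mathsf H_\varrho\|\mathsf H_{\varrho'})\le(\varrho-\varrho')^2$.

Fix an agent $i$. A searcher simulates the network by querying agent 1's decision. It also queries agent $i$'s decision and ignores that answer. This takes $m\le\min\{2T,4T/N\}$ queries per stage. Since $\kappa=\eta/(2\sqrt{Nd})$ and $d\ge p/2$, the searches are admissible when
$$\eta^2\le c_1,\qquad4T\eta^2\le c_1p^2N^2.\tag{14}$$

The variable $\upsilon_t$ is independent of the walk and of $x_{i,t}$, and $\mathbf E[\upsilon_t(1-\upsilon_t)]=1/6$. Comparing with the point $(0,X)$ and using (10), we obtain
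$$\mathbf E[\text{Net-Reg}(T)]\ge T\Big(\frac1{96n}\cdot\frac{3\rho}4-\frac{\mu\eta^2}2\Big)=T\Big(\frac\eta{2048n\sqrt N}-\frac{\mu\eta^2}2\Big).\tag{15}$$

For $\mu=0$, take $\eta=\sqrt{c_1}/2$, and let $N$ be the smallest power of two with $N^2\ge T/p^2$. Then (14) holds and (15) is $\Omega(\sqrt p\,T^{3/4})$.

For $\mu=1/2$, let $N$ be the smallest power of two with $N^3\ge T/p^2$, and take $\eta=\sqrt{c_1}/(1024n\sqrt N)$. Then (14) holds and (15) is $\Omega(T/N)=\Omega((pT)^{2/3})$.

(ii) *Upper bounds.* These are the methods of [1], [2], with the interleaving and rounding of Section III-A. For $\delta_0\le1/2$, the learner plays $x_t=\bar x_t+\delta_0u_t$ and runs projected gradient descent on $(1-\delta_0)\mathbb X$ with the estimate $pf_t(x_t)u_t/\delta_0$. It stores one point.

The estimate has norm at most $2p/\delta_0$. By [1, Lemma 1], its mean is the gradient at $\bar x_t$ of the average of $f_t$ over a ball of radius $\delta_0$. That average is $\mu$-strongly convex and is within $\delta_0$ of $f_t$.

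With stepsize $\delta_0/(p\sqrt T)$, the regret is $\mathcal O(p\sqrt T/\delta_0+\delta_0T)$, and we take $\delta_0=\frac12\sqrt p\,T^{-1/4}$. Under Assumption 4, stepsize $2/t$ gives regret $\mathcal O(p^2\log(T)/\delta_0^2+\delta_0T)$, and we take $\delta_0=(p^2\log(T)/T)^{1/3}$. If this value exceeds $1/2$, the trivial bound $2T$ suffices. ∎

### F. Proof of Theorem 5

Let $\tau\le T$ be the last iteration at which Algorithm 2 updates. Sums below run over $t\le\tau$.

(i) *Pathwise bounds.* By induction, $Z_t\succeq p^3\lambda_tI$. This gives $\gamma_t\le1/(4p^2)$ and $Z_t/2\preceq Z_{t+1}\preceq2Z_t$. All stored numbers are therefore bounded by $2T^{10}$, which proves the memory bound.

The first two terms defining $Z_{t+1}$ have a sum with determinant
$$(1-\gamma_t)^{p-1}\big(1+(p+1)\gamma_t\big)\det Z_t\ge e^{\gamma_t}\det Z_t.$$
Since $\kappa_t\ge\nu$, concavity of $\log\det$ gives $\log\det Z_{t+1}-\log\det Z_t\ge\gamma_t+\nu\operatorname{tr}Z_{t+1}^{-1}$. Hence
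$$\sum_t\big(\gamma_t+\nu\operatorname{tr}Z_{t+1}^{-1}\big)\le p\log(2T^{10})\le\Gamma.\tag{16}$$

(ii) *One iteration.* For a uniform unit vector $u$, we have $\mathbf E[\langle a,u\rangle^2uu^T]=(\|a\|^2I+2aa^T)/(p(p+2))$. It follows that
$$\mathbf E_t[Z_{t+1}-Z_t-\kappa_tI]=\tfrac12\lambda_ta_ta_t^T,\qquad\mathbf E_t\hat\nabla_t=b_t+\lambda_ta_t.\tag{17}$$
Moreover,
$$\tfrac12\mathbf E_t\|\hat\nabla_t\|^2_{Z_{t+1}^{-1}}\le p^2\,\mathbf E_t(\hat b_t+\lambda_t\hat a_t)^2\le\mathbf E_t\big[4p\operatorname{tr}Z_{t+1}^{-1}+8p\lambda_t\gamma_t\big].$$

Let $y$ be the best feasible point, and put $\Phi_t=\frac12\|\bar x_t-y\|_{Z_t}^2$. Nonexpansiveness of the projection gives
$$\Phi_{t+1}\le\tfrac12\|\bar x_t-y\|_{Z_{t+1}}^2-\langle\hat\nabla_t,\bar x_t-y\rangle+\tfrac12\|\hat\nabla_t\|_{Z_{t+1}^{-1}}^2.$$
By Lemma 6, $v_t\le\langle a_t,x_t-y\rangle\le2$. Therefore $\frac14\langle a_t,x_t-y\rangle^2-\langle a_t,x_t-y\rangle\le-v_t/2$. Combining these relations and using $\nu\ge\mu$, we obtain
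$$\Delta_t+\frac{\lambda_tv_t}2\le\Phi_t-\mathbf E_t\Phi_{t+1}+\mathbf E_t\big[2(\kappa_t-\mu)+4p\operatorname{tr}Z_{t+1}^{-1}+8p\lambda_t\gamma_t\big].\tag{18}$$

(iii) *Summation.* The multiplier update gives $\frac12\sum_t\lambda_tv_t=15p^3\Gamma(\lambda_{\tau+1}-1)$. By (16), the terms on the right of (18) that contain a multiplier sum to at most
$$(2p^3+2p^3\Gamma+8p\Gamma)\lambda_{\tau+1}\le12p^3\Gamma\lambda_{\tau+1}.$$
Since $\Phi_1\le p^3/2$,
$$\mathbf E\sum_t\Delta_t+3p^3\Gamma\,\mathbf E\lambda_{\tau+1}\le16p^3\Gamma+2(\nu-\mu)T+\frac{4p\Gamma}\nu.$$
This gives both regret bounds up to iteration $\tau$. Because $\Delta_t\ge-2$, it also gives $\mathbf E\lambda_{\tau+1}=\mathcal O(T)$. By Jensen's inequality,
$$\mathbf E\sum_tv_t\le60p^3\Gamma\,\mathbf E\log\lambda_{\tau+1}=\mathcal O(p^4\log^2T).$$

Finally, (16), (17) and $p^2\le T$ give
$$\mathbf E\operatorname{tr}Z_{\tau+1}\le p^4+pT+\big(T/2+p^4(1+\Gamma)\big)\mathbf E\lambda_{\tau+1}=\mathcal O(T^4).$$
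Hence $\mathbf P(\tau<T)=\mathcal O(T^{-6})$, and the iterations after $\tau$ add $\mathcal O(1)$ to both expectations. ∎
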